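# A Sharp Dimension Limit for Robust Lossless Convexification of a Class of Nonlinear Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Blackmore, Açıkmeşe and Carson gave a rank test under which a lower bound on the control norm of a nonlinear vehicle can be relaxed without loss. With $n_x$ states and $n_u$ inputs, the test requires $n_x\le 2n_u$. We determine how far this limit can be moved. We treat free-final-time problems with smooth time-invariant dynamics on a bounded domain, where the control acts invertibly on $n_u$ states and these drive the others through a full-rank Jacobian. We characterize the systems for which the relaxation is lossless for all boundary conditions and all nearby dynamics of the same form. Such systems exist if and only if $n_x\le n_u(n_u+7)/2$. Above this dimension, each system in an open dense set has an open set of endpoints for which the nonconvex problem is feasible but has no optimal solution. For linear systems in the class, the criterion is that the controllability index be at most three.**

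## I. Introduction

In this paper we ask how many states a nonlinear vehicle model can have before lossless convexification becomes unreliable. The method applies when the norm of the control has a positive lower bound, as for a rocket engine that cannot be throttled to zero. It replaces the nonconvex control set by a convex one, and is lossless if the relaxed optimal control still obeys the original bound.

The method originates in planetary landing [2] and was extended to controllable linear systems in [1]. Later work treats annular constraints [14], discrete time [15] and convex state constraints [19]; see the survey [16]. For nonlinear dynamics, Blackmore, Açıkmeşe and Carson [4] assume that the costate system is totally observable along every feasible trajectory. They verify this by a rank test when the control drives one block of states and that block drives the rest. They point out that the test needs $n_x\le 2n_u$, and admit further states with special structure, such as mass.

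We give the best possible replacement for this test among conditions that tolerate small errors in the dynamics. Our setting is the two-block class of [4], restricted to time-invariant dynamics that are invertible in the control and do not involve the slack variable. Theorem 1 gives a pointwise condition that is necessary and sufficient for losslessness to persist under perturbations within this class. Theorem 2 shows that the condition can be met exactly when
$$n_x\le n_u(n_u+7)/2 .$$
For three inputs, the rank test stops at 6 states, observability cannot hold robustly beyond 9, and the true limit is 15. Beyond the limit, a generic system has an open set of endpoints for which the original problem has no optimal solution, so a different relaxation cannot repair the loss. Theorem 3 gives the sharp order of the constraint violation near a linear system.

Our tools come from singular optimal control. Treating the directly driven states as controls is Goh's transformation [13], and Lemma 1 adapts the proof of the generalized Legendre condition in [3]. Optimality of individual singular arcs, of which Lemma 2 is an elementary case, is studied in [5], [9]. The closest result to Lemma 4 is the structural stability theorem of Poggiolini and Stefani [17] for single-input bang-singular-bang extremals; see also the exact turnpikes of [11]. Lemma 4 allows several inputs that enter nonlinearly, and assumes no switching structure. Chitour, Jean and Trélat [8] show that generic control-affine systems with two or more inputs have no nontrivial singular trajectories satisfying the Goh condition. This might suggest that losslessness is generic. The two-block form, however, makes the Goh condition automatic, and in high dimension we reach the opposite conclusion. To our knowledge the characterization, the dimension limit and the violation exponent are new.

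Section II proves the characterization and the dimension limit. Section III applies them to a lander and an aircraft, and Section IV measures the violation. Two constructions are deferred to the Appendix.

## II. Limits of Lossless Convexification

Fix $0<\rho_1\le\rho_2$, a nonempty bounded open set $X\subset\Re^{n_x}$, and a continuous, positive, nondecreasing function $l$ on $[\rho_1,\rho_2]$. Examples are $l(\Gamma)=\Gamma$ for fuel and $l=1$ for time. Let $U=\{u\in\Re^{n_u}:\|u\|\le\rho_2\}$, where $\|\cdot\|$ is the Euclidean norm. Write $x=(v,z)$ with $v\in\Re^{n_u}$, $z\in\Re^{n_z}$ and $n_z=n_x-n_u\ge1$. The dynamics are
$$\dot x=f(x,u)=\begin{bmatrix}f_1(x,u)\\ f_2(x)\end{bmatrix}.\tag{1}$$
Jacobians such as $\partial_vf_2$ have one row for each component of the function.

Let $\mathcal V$ be the set of systems (1) that are $C^\infty$ near $\overline X\times U$ and satisfy, for each $x\in\overline X$:

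1. $f_1(x,\cdot)$ is injective on $U$ and has an invertible Jacobian there;
2. $\partial_vf_2(x)$ has rank $\min(n_u,n_z)$.

For $n_x\le2n_u$ these imply the rank hypotheses of [4, Corollary 1]. Distances between systems are $C^k$ norms on $\overline X\times U$. Controls are measurable, and trajectories lie in $X$.

*Problem 1 (Nonconvex):*
$$\min_{u,t_f}\int_0^{t_f}l(\|u\|)\,dt\quad\text{subject to (1)},\quad \rho_1\le\|u\|\le\rho_2,\quad x(0)=x_0,\quad x(t_f)\in\mathcal F.$$

*Problem 2 (The relaxation of [4]):*
$$\min_{u,\Gamma,t_f}\int_0^{t_f}l(\Gamma)\,dt\quad\text{subject to (1)},\quad \|u\|\le\Gamma,\quad\rho_1\le\Gamma\le\rho_2,\quad x(0)=x_0,\quad x(t_f)\in\mathcal F.$$

An optimal solution of Problem 2 with $\|u\|\ge\rho_1$ almost everywhere (a.e.) is optimal for Problem 1, because $l(\|u\|)\le l(\Gamma)$. We use three terms for a system $f\in\mathcal V$.

- It is *lossless* if, for all $x_0$ and $\mathcal F$, every optimal solution of Problem 2 has $\|u\|\ge\rho_1$ a.e.
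- It is *robustly lossless* if every system in some $C^2$ neighborhood of $f$ in $\mathcal V$ is lossless.
- It *fails robustly* if there are $x_0,x_f\in X$ such that, for all data in a neighborhood of $(f,x_0,x_f)$, Problem 1 with a point target is feasible but has no optimal solution. The neighborhood of $f$ is again a $C^2$ neighborhood in $\mathcal V$.

For $q\in\Re^{n_z}$ define the following quantities, each linear in $q$:
$$S(x,q)=(\partial_vf_2)^Tq,\qquad W(x,q)=\partial_v^2(q^Tf_2),$$
$$R(x,u,q)=Wf_1+(\partial_zS)f_2-(\partial_vf_2)^T(\partial_zf_2)^Tq .$$
Let $\lambda=(p,q)$ solve the costate equation $\dot\lambda=-(\partial_xf)^T\lambda$ along a trajectory, and put $s=S(x,q)$. Then
$$\begin{aligned}\dot p&=-s-(\partial_vf_1)^Tp,\\ \dot q&=-(\partial_zf_2)^Tq-(\partial_zf_1)^Tp,\\ \dot s&=R-(\partial_vf_2)^T(\partial_zf_1)^Tp.\end{aligned}\tag{2}$$
The derivative of an absolutely continuous function vanishes a.e. on its zero set. Hence, for a measurable set $E$ of times,
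$$p=0\text{ a.e. on }E\quad\Longrightarrow\quad S=R=0\text{ a.e. on }E.\tag{3}$$

We use the maximum principle [18] in the following form. An optimal solution of either problem, with $\Gamma=\|u\|$ in Problem 1, has a costate $\lambda$ and a constant $\lambda_0\le0$, not both zero. Almost everywhere, the control maximizes $H=\lambda_0l(\Gamma)+\lambda^Tf$ and $H=0$. Since $l>0$, $\lambda$ never vanishes. Since $\partial_uf_1$ is invertible, $p=0$ a.e. on the set where $\|u\|<\rho_1$.

*Condition 1:* For every $x\in\overline X$ and $\|u\|\le\rho_1$, the only solution of
$$S(x,q)=0,\qquad R(x,u,q)=0,\qquad W(x,q)\preceq0,\qquad q^Tf_2(x)\ge0\tag{4}$$
is $q=0$.

At each $(x,u)$, (4) is a linear matrix inequality in $q$. When $n_x\le2n_u$, its first equation already forces $q=0$.

*Lemma 1:* If $f\in\mathcal V$ satisfies Condition 1, then $f$ is lossless.

*Proof:* We use a consequence of [3, Theorem 20.3]. Suppose a smooth map $\Psi$ from a neighborhood of $0$ in a Banach space to $\Re^N$ is not locally open at $0$. Then some $\mu\ne0$ annihilates the image of $D\Psi(0)$ and is such that $\mu^TD^2\Psi(0)$ is positive definite on no $N$-dimensional subspace of $\ker D\Psi(0)$.

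Suppose an optimal solution of Problem 2 has $\|u\|\le\rho_1-\eta$ on a set $E$ of positive measure, where $\eta>0$. We may take $\Gamma=\rho_1$ on $E$, since this does not raise the cost. Put $N=n_x+1$. For small $L^\infty$ functions $w$ and $\sigma$ that vanish off $E$, and for $a\in\Re^N$, solve
$$\dot x=(1+\sigma)f(x,u+w),\qquad x(0)=x_0,$$
and define
$$\Psi(w,\sigma,a)=\Big(x(t_f),\ \int\sigma\,dt+\|a\|^2\Big).$$
After a change of time, this is a trajectory with admissible relaxed controls, and its cost differs from the optimum by $l(\rho_1)\int\sigma\,dt$. Thus $\Psi$ is not locally open at $0$.

Write the resulting $\mu$ as $(\lambda(t_f),\lambda_0)$, and extend $\lambda=(p,q)$ by the costate equation. The $N$ directions $a$ lie in the kernel, so $\lambda_0\le0$. The first variation gives
$$\int_E\big[p^T(\partial_uf_1)w+\sigma(\lambda^Tf+\lambda_0)\big]dt=0\qquad\text{for all }w,\sigma .$$
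Hence $p=0$ and $q^Tf_2=-\lambda_0\ge0$ a.e. on $E$. At such times $q\ne0$, since otherwise $\mu=0$. By (3), $S=R=0$ a.e. on $E$. Choose a density point $\tau\in E\cap(0,t_f)$ at which all these relations hold. We will show that $W\preceq0$ at $\tau$, which contradicts Condition 1.

Suppose instead that $\xi^TW\xi>0$ at $\tau$. Fix a subspace of $C_c^\infty(0,1)$ of dimension $2n_x+1$. For $\varphi$ in this subspace and small $h>0$, take $\sigma=0$, $a=0$ and
$$w(t)=\mathbf 1_E(t)\,(\partial_uf_1)^{-1}\xi\,\varphi'\big((t-\tau)/h\big).$$
Since $\tau$ is a density point, the linearized state satisfies
$$\delta x(t)=h\,\varphi\big((t-\tau)/h\big)\,(\xi,0)+o(h)\qquad\text{on }[\tau,\tau+h],$$
uniformly over $\int\varphi^2=1$.

The constraint $\delta x(\tau+h)=0$ leaves a space of functions $\varphi$ of dimension at least $N$. For these, $\delta x$ vanishes outside $[\tau,\tau+h]$, and the variation lies in $\ker D\Psi(0)$. The terms of the second variation that contain $w$ also contain $p$, so they vanish. As $p$ is continuous and $p(\tau)=0$, what remains is
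$$\int_\tau^{\tau+h}\delta x^T\,\partial_x^2(\lambda^Tf)\,\delta x\,dt=h^3\big(\xi^TW\xi+o(1)\big)\int_0^1\varphi^2 .$$
For small $h$ this is positive definite on an $N$-dimensional space, contrary to the choice of $\mu$. ■

We next turn solutions of (4) into counterexamples. Call $(\bar x,\bar u,\bar q)$ a *strict triple* if
$$\bar x\in X,\quad\|\bar u\|<\rho_1,\quad S=R=0,\quad W\prec0,\quad\bar q^Tf_2=1 .$$
Near a strict triple, the equation $S=0$ has a smooth solution $v=V(z,q)$, because $\partial_vS=W$ is invertible. The Hamiltonian equations of $\mathcal H(z,q)=q^Tf_2(V(z,q),z)$ are
$$\dot z=f_2(v,z),\qquad\dot q=-(\partial_zf_2)^Tq,\qquad v=V(z,q).\tag{5}$$
Let $(\hat x,\hat q)$ be their solution from $(\bar x,\bar q)$. We call it the *arc* of the triple.

Differentiating $S(\hat x,\hat q)=0$ at $t=0$ and using $R=0$ gives $\dot{\hat v}(0)=f_1(\bar x,\bar u)$. For small $t$ there is therefore a smooth control $\hat u$ with $\hat u(0)=\bar u$ and
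$$\dot{\hat x}=f(\hat x,\hat u),\qquad\|\hat u\|<\rho_1,\qquad R(\hat x,\hat u,\hat q)=0,\qquad\hat q^Tf_2(\hat x)=1.\tag{6}$$
Fix a constant $M>\max\|f\|$.

*Lemma 2:* Given a strict triple, the following holds for all small $T>0$. If an $M$-Lipschitz curve with $\dot z=f_2(x)$ joins $\bar x$ to $\hat x(T)$ in time $T'\le T$, then $T'=T$ and $x=\hat x$. Consequently $\hat u$ is the unique optimal control of Problem 2 between these points, and $f$ is not lossless.

*Proof:* Consider the equation $\mathcal H(z,\nabla\phi)=1$, with $\phi=0$ on the hyperplane $\bar q^T(z-\bar z)=0$ and $\nabla\phi(\bar z)=\bar q$. These data are noncharacteristic, since $\bar q^T\nabla_q\mathcal H=1$. The method of characteristics [10, Section 3.2] gives a smooth local solution with $\nabla\phi(\hat z)=\hat q$.

Put $V_\phi(z)=V(z,\nabla\phi(z))$. Since $W\prec0$, there is $c>0$ such that, near $\bar x$,
$$\nabla\phi(z)^Tf_2(v,z)\le1-c\|v-V_\phi(z)\|^2 .$$
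For small $T$ the curve stays in this neighborhood. Integrating along it gives
$$T=\phi(\hat z(T))-\phi(\bar z)\le T'-c\int_0^{T'}\|v-V_\phi(z)\|^2dt .$$
Hence $T'=T$ and $v=V_\phi(z)$, and uniqueness for the equation of $z$ gives $x=\hat x$.

Every feasible solution costs at least $l(\rho_1)t_f$, while $(\hat u,\Gamma=\rho_1)$ costs $l(\rho_1)T$. So $\hat x$ is the unique optimal trajectory, and injectivity of $f_1(x,\cdot)$ determines its control. ■

Call a strict triple *simple* if, for all small $T>0$, the only solutions of
$$\dot q=-(\partial_zf_2(\hat x))^Tq,\qquad S(\hat x,q)=0\qquad\text{on }[0,T]\tag{7}$$
are the multiples of $\hat q$. This is the corank-one property studied in [6], [8].

*Lemma 3:* Suppose $f\in\mathcal V$ violates Condition 1. For every $k$, an arbitrarily $C^k$-small change of $f_2$ gives a system in $\mathcal V$ that has a simple strict triple.

The proof is in Appendix A. The next lemma shows that the resulting failure survives changes in both the endpoints and the model.

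*Lemma 4:* Let $f\in\mathcal V$ have a simple strict triple, and let $T>0$ be small. Then $f$ fails robustly at the endpoints $(\bar x,\hat x(T))$. Moreover, as the data tend to $(f,\bar x,\hat x(T))$, the fraction of the flight during which an optimal solution of Problem 2 has $\|u\|<\rho_1$ tends to one.

*Proof:* For $p\ne0$, the function $p^Tf_1(\bar x,\cdot)$ has no critical point. Its maximum over the sphere $\|u\|=\rho_1$ therefore exceeds its value at $\bar u$. By compactness, there are points $u^1,\dots,u^L$ on that sphere and a constant $\beta>0$ such that
$$\max_j\,p^T\big(f_1(\bar x,u^j)-f_1(\bar x,\bar u)\big)\ge4\beta\|p\|\qquad\text{for all }p.\tag{8}$$
Take $T$ small enough for Lemma 2. We also require, on $[0,2T]$, that (6) hold, that $\hat W=W(\hat x,\hat q)\prec0$, and that (8) hold at $(\hat x,\hat u)$ with $3\beta$ in place of $4\beta$. Appendix B proves the following for small $T$.

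(F) For every $\eta>0$ and all data close enough to $(f,\bar x,\hat x(T))$, Problem 1 has a feasible solution with $\|u\|=\rho_1$ and $t_f\le T+\eta$.

Now take a sequence of data converging to $(f,\bar x,\hat x(T))$, each with an optimal solution of Problem 1 or Problem 2. We will show that $t_f\to T$ and that the measure of $\{t:\|u\|\ge\rho_1\}$ tends to zero. This is impossible for solutions of Problem 1, so both assertions follow. We suppress the sequence index and pass to subsequences freely.

*Step 1: convergence of the states.* By (F), $l(\rho_1)t_f\le l(\rho_1)(T+o(1))$. The trajectories are eventually $M$-Lipschitz, and any uniform limit satisfies $\dot z=f_2(x)$. Lemma 2 gives $t_f\to T$ and $x-\hat x\to0$ uniformly.

*Step 2: convergence of the costates.* Normalize the costates of the maximum principle by $\|\lambda(0)\|=1$. They are then uniformly bounded and uniformly Lipschitz. The values $(u^j,\rho_1)$ are admissible in both problems. Since $\lambda_0\le0$ and $l(\Gamma)\ge l(\rho_1)$, comparing $H$ with its values there gives, eventually,
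$$p^T(\dot v-\dot{\hat v})\ge2\beta\|p\|\quad\text{a.e.}\tag{9}$$
The integral of the left side tends to zero, by integration by parts and Step 1. Thus $p\to0$ in $L^1$, and hence uniformly.

By (2), any limit of $q$ is a nonzero solution of (7), so it is a multiple of $\hat q$. The multiple is positive, because $H=0$ gives $\lambda^Tf\ge0$ and $\hat q^Tf_2(\hat x)=1$. After rescaling, $q\to\hat q$ and $s\to0$ uniformly.

*Step 3: exact vanishing of $p$.* The dynamics converge in $C^2$, so (2) and (6) give
$$\dot p=-s+O(\|p\|),\qquad\dot s=\hat W(\dot v-\dot{\hat v})+o(1),\tag{10}$$
uniformly for almost all $t$. Define $g=p^T\hat W^{-1}s$. By (9), (10) and $s\to0$, we eventually have
$$\begin{aligned}\dot g&=-s^T\hat W^{-1}s+p^T(\dot v-\dot{\hat v})+O(\|p\|\|s\|)+o(1)\|p\|\\&\ge c_1\|s\|^2+\beta\|p\|.\end{aligned}\tag{11}$$
Since $|g|=O(\|p\|\|s\|)$, it follows that $\dot g\ge c_2|g|^{2/3}$. The positive constants $c_1,c_2$ do not depend on the sequence index.

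So $g$ is nondecreasing, and its real cube root grows at rate at least $c_2/3$ wherever $g\ne0$. The initial interval where $g<0$ and the final interval where $g>0$ each have length at most $3\max|g|^{1/3}/c_2$, which tends to zero. Between them $g=0$, and (11) gives $p=s=0$.

On this middle interval, (10) gives $\dot v-\dot{\hat v}=o(1)$, and so $f_1(\hat x,u)-f_1(\hat x,\hat u)=o(1)$. Injectivity and compactness give $u-\hat u=o(1)$. Hence, eventually, $\|u\|<\rho_1$ a.e. on the middle interval. ■

*Theorem 1:* A system $f\in\mathcal V$ is robustly lossless if and only if it satisfies Condition 1. If it does not, then for every $k$ an arbitrarily $C^k$-small change of $f_2$ gives a system in $\mathcal V$ that is not lossless and fails robustly.

*Proof:* The relations (4) involve derivatives of order at most two, and it suffices to test them on the compact set $x\in\overline X$, $\|u\|\le\rho_1$, $\|q\|=1$. Condition 1 is therefore $C^2$-open, and Lemma 1 gives sufficiency. The remaining claims follow from Lemmas 2, 3 and 4. ■

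*Corollary 1:* A system $f=Ax+Bu+c$ in $\mathcal V$ is robustly lossless if and only if $\operatorname{rank}[B,\ AB,\ A^2B]=n_x$.

*Proof:* Here $W=0$, and the last inequality in (4) holds for $q$ or for $-q$. So Condition 1 says that $S=R=0$ implies $q=0$. Let $B_1=\partial_uf_1$, which is invertible. Then $B^T\lambda=0$ means $\lambda=(0,q)$, and for such $\lambda$,
$$(AB)^T\lambda=B_1^TS,\qquad(A^2B)^T\lambda=B_1^T\big((\partial_vf_1)^TS-R\big).\tag{12}$$
The claim follows. ■

Thus no linear system with $n_x>3n_u$ is robustly lossless. Nonlinear systems can do better, and the following theorem says exactly how much better.

*Theorem 2:* The class $\mathcal V$ contains a robustly lossless system if and only if $n_x\le n_u(n_u+7)/2$. For larger $n_x$, the systems that fail robustly are open and dense in $\mathcal V$ in the $C^k$ topology, for every $k\ge2$.

*Proof:* Suppose $n_x>n_u(n_u+7)/2$, and fix $x\in X$ and $u=0$. The linear map $q\mapsto(S,R,W,q^Tf_2)$ takes values in a space of dimension
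$$2n_u+\tfrac12n_u(n_u+1)+1\le n_z .$$
Either it has a nonzero kernel, or it is bijective and takes the value $(0,0,-I,1)$. In both cases (4) has a nonzero solution. So every system violates Condition 1, and Theorem 1 gives density. Openness is part of the definition of robust failure.

For the converse, take $f_1=u$. If $n_z\le2n_u$, keep the first $n_x$ coordinates of the chain $\dot v=u$, $\dot z_1=v$, $\dot z_2=z_1$, where $z_1,z_2\in\Re^{n_u}$. Corollary 1 applies to this system.

Otherwise $1\le n_z-2n_u\le n_u(n_u+1)/2$. Choose a space $\mathcal L$ of symmetric $n_u\times n_u$ matrices that has dimension $n_z-2n_u$ and contains $I$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$ for the trace inner product. With $z=(z_1,z_2,Z)$ and $Z\in\mathcal L$, define
$$\dot z_1=v,\qquad\dot z_2=z_1,\qquad\dot Z=\tfrac12\Pi(vv^T)+CI,$$
where $C>\max_{\overline X}\big(\tfrac12\|v\|^2+\rho_1\|z_1\|\big)$. This system is in $\mathcal V$. For $q=(q_1,q_2,\Lambda)$ with $\Lambda\in\mathcal L$,
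$$S=q_1+\Lambda v,\qquad R=\Lambda u-q_2,\qquad W=\Lambda .$$
If $q$ solves (4), then $\Lambda\preceq0$, so $\|\Lambda\|\le|\operatorname{tr}\Lambda|$ and
$$0\le q^Tf_2=-\tfrac12v^T\Lambda v+z_1^T\Lambda u+C\operatorname{tr}\Lambda\le\big(\tfrac12\|v\|^2+\rho_1\|z_1\|-C\big)|\operatorname{tr}\Lambda| .$$
This forces $\Lambda=0$, and then $q=0$. Condition 1 holds, and Theorem 1 completes the proof. ■

## III. Practical Examples

We add states to constant-mass versions of the two vehicles in [4].

### A. Landing with a Suspended Load

A lander with position $r$ and velocity $v$ carries a load with position $r_p$ and velocity $w$. Both have unit mass and move in a smooth gravity field $\mathbf g$. They are coupled by a linear spring of stiffness $K>0$ and a quadratic damper $D(y)=\|y\|y$:
$$\dot r=v,\qquad\dot v=\mathbf g(r)-K(r-r_p)-\varepsilon D(v-w)+u,$$
$$\dot r_p=w,\qquad\dot w=\mathbf g(r_p)+K(r-r_p)+\varepsilon D(v-w).$$
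Here $n_x=4n_u$. Assume that $v\ne w$ on $\overline X$, and that $X$ contains a point $\bar x$ with $(v-w)^Tw>0$. Write $q=(q_r,q_p,q_w)$.

For $\varepsilon=0$ the system is lossless in every gravity field. Indeed, $S=q_r$ and $R=-Kq_w$. On a violation set of positive measure, (3) would give $p=q_r=q_w=0$ a.e. Then $q_p=-\dot q_w=0$ a.e. on that set, contrary to $\lambda\ne0$.

For every sufficiently small $\varepsilon>0$ the system is not lossless. At $\bar x$, write $v-w=ae$ with $a>0$ and $\|e\|=1$. Take $\bar u=0$, $q_w=-e$ and $q_r=2\varepsilon ae$. Then
$$S=0,\qquad W=-\varepsilon(I+ee^T),\qquad R=Ke-\varepsilon a(I+ee^T)q_p+O(\varepsilon),$$
where the last term does not depend on $q_p$. Solving $R=0$ gives $q_p=Ke/(2\varepsilon a)+O(1)$. Hence
$$q^Tf_2=\frac{K\,e^Tw}{2\varepsilon a}+O(1)>0 .$$
After scaling $q$ we have a strict triple, and Lemma 2 applies.

### B. Aircraft with an Energy State

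Add the consumed energy $b$ to the velocity-controlled aircraft:
$$\dot v=\kappa(u-v)-C_D\|v\|v,\qquad\dot r=v,\qquad\dot b=P(v)=P_0+P_1\|v\|^3 .$$
All constants are positive, and $n_x=2n_u+1$. The target set may constrain $b$.

Let $v_{\min}>0$ be the steady speed at the smallest allowed command, so that $v_{\min}+C_Dv_{\min}^2/\kappa=\rho_1$. Let $v_{\rm opt}=(P_0/(2P_1))^{1/3}$ be the speed that minimizes energy per unit distance. Take $X$ to be the product of a shell $a_1<\|v\|<a_2$ and a bounded open set, where $0<a_1<v_{\min}<a_2$.

Here $S=q_r+q_b\nabla P$, $W=q_b\nabla^2P$ and $R=Wf_1$, with $\nabla^2P\succ0$. A nonzero solution of (4) must be a positive multiple of $q=(\nabla P,-1)$. The equation $R=0$ then means steady flight, which is possible with $\|u\|\le\rho_1$ exactly when $\|v\|\le v_{\min}$. Finally, $q^Tf_2=2P_1\|v\|^3-P_0$. By Theorem 1, the aircraft is robustly lossless if and only if
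$$v_{\min}<v_{\rm opt}.$$
Observability cannot detect this threshold, because every steady cruise has the nonzero costate $(0,\nabla P,-1)$ with $p\equiv0$.

When $v_{\min}>v_{\rm opt}$, the violation need not be brief. Consider a cruise in $X$ at velocity $\bar v$, where $v_{\rm opt}<\|\bar v\|<v_{\min}$. The quantity $\nabla P(\bar v)^Tr-b$ grows at the rate $\nabla P(\bar v)^Tv-P(v)$, whose maximum is positive and is attained only at $\bar v$. Whatever its duration, the cruise is therefore the unique relaxed optimal trajectory between its endpoints, and it has $\|u\|<\rho_1$ throughout.

## IV. Size of the Violation

The controllability index of a controllable pair $(A,B)$ is the least $\nu$ with $\operatorname{rank}[B,\dots,A^{\nu-1}B]=n_x$. By Corollary 1, small perturbations cause no violation when $\nu\le3$. The next result covers larger indices.

*Theorem 3:* Let $f=Ax+Bu+c$ in $\mathcal V$ have controllability index $\nu\ge4$. There is a constant $C$ such that, for every system in $\mathcal V$ within $C^2$ distance $\varepsilon$ of $f$, every optimal solution of Problem 2 has $\|u\|<\rho_1$ for a total time of at most
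$$C\varepsilon^{1/(\nu-3)}$$
in each time interval of length at most one. For each $\nu\ge4$, a single-input system attains this exponent.

*Proof:* We may assume that $\varepsilon$ is small. Shift the interval into $[0,1]$, starting at $0$, and normalize the costate by $\|\lambda(0)\|=1$. Then $\lambda(t)=e^{-A^Tt}\lambda(0)+O(\varepsilon)$. Put $y(t)=B^Te^{-A^Tt}\lambda(0)$. By the maximum principle, (3) and (12), each of $y,\dot y,\ddot y$ is $O(\varepsilon)$ a.e. on the violation set.

The quantity $\max_{j<\nu}\|y^{(j)}(t)\|$ has a uniform positive lower bound, and the derivatives of $y$ up to order $\nu$ are uniformly bounded. So $[0,1]$ splits into a bounded number of intervals, on each of which one component of one $y^{(j)}$, with $j<\nu$, has modulus at least a fixed $c_3>0$. Intervals with $j\le2$ meet the violation set in measure zero.

On the other intervals we use the sublevel estimate [7]: if $|\psi^{(k)}|\ge c_3$ on an interval, then $\{|\psi|\le\delta\}$ has measure at most $C_k(\delta/c_3)^{1/k}$. Applying it to a component of $\ddot y$, with $k=j-2\le\nu-3$, proves the bound.

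For sharpness, translate coordinates so that $0\in X$. Put $d=\nu-1$ and consider
$$\dot v=u,\qquad\dot z_1=v,\qquad\dot z_i=z_{i-1}\ \ (1<i<d),\qquad\dot z_d=z_{d-1}+1-\tfrac\varepsilon2v^2 .$$
This is an $O(\varepsilon)$ perturbation of a system of index $\nu$. Let $q_i(t)=(-t)^{d-i}/(d-i)!$, and let $\hat x$ be the trajectory from the origin with $\hat v=q_1/\varepsilon$. Its control satisfies $|\hat u|<\rho_1$ for
$$0\le t<T=\big((\nu-3)!\,\rho_1\varepsilon\big)^{1/(\nu-3)} .$$
Every trajectory from the origin satisfies $\frac{d}{dt}\big[q^T(z-\hat z)\big]=-\frac\varepsilon2(v-\hat v)^2$. If it reaches $\hat x(T)$ at a time $T'\le T$, then
$$-\frac\varepsilon2\int_0^{T'}(v-\hat v)^2dt=q(T')^T\big(\hat z(T)-\hat z(T')\big)=(T-T')(1+O(T)).$$
For small $\varepsilon$ this forces $T'=T$ and $v=\hat v$. Hence $\hat u$ is optimal for Problem 2 and violates the bound for time $T$. ■

## V. Discussion

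The range $3n_u<n_x\le n_u(n_u+7)/2$ in Theorem 2 cannot be reached by a better test for total observability. When $n_x>3n_u$, the equations $S=R=0$ have a nonzero solution at every $x\in X$ with $u=0$. The perturbation (13) below, for suitable small $\delta$, makes $W$ invertible and preserves these equations. The construction (5) needs only this invertibility, and it yields a trajectory with the nonzero costate $(0,\hat q)$. So observability along all trajectories is destroyed by an arbitrarily small perturbation. The two inequalities in (4) are what exclude such trajectories from being optimal.

Our notion of robustness allows every perturbation that keeps the form (1). A more restricted family can remain lossless without Condition 1, as the undamped lander does under changes of gravity. The failures in Theorem 2 occur on an open set of endpoints, but we do not claim that this set is large or that the flights are long. Explicit time dependence and mass depletion, which [4] allows, are outside our results.

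## VI. Conclusion

For time-invariant two-block systems with the stated invertibility and rank properties, Condition 1 characterizes robust lossless convexification. The restriction $n_x\le2n_u$ of [4] can be relaxed to $n_x\le3n_u$ for suitable linear systems, and to $n_x\le n_u(n_u+7)/2$ for suitable nonlinear systems. Neither limit can be raised.

## Appendix

### A. Proof of Lemma 3

*A strict triple.* Let $(x,u,q)$ solve (4) with $\|q\|=1$. Since $S=0$, the matrix $\partial_vf_2$ is not surjective. It has full rank, so it is injective and $n_z>n_u$.

Given a small $\delta>0$, choose $\bar x\in X$ and $\|\bar u\|<\rho_1$ near $(x,u)$ such that, at $(\bar x,\bar u,q)$,
$$\|S\|<\delta,\qquad\|R\|<\delta,\qquad W\prec\delta I,\qquad q^Tf_2>-\delta .$$
Replace $f_2$ by $\tilde f_2=f_2+q\psi$, where
$$\psi=\delta-S(\bar x,q)^T(v-\bar v)-\tfrac\delta2\|v-\bar v\|^2+\gamma^T(z-\bar z).\tag{13}$$
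At $(\bar x,\bar u,q)$ the new system has $\tilde S=0$, $\tilde W\prec0$ and $q^T\tilde f_2>0$. Also
$$\tilde R=R_0-(\partial_v\tilde f_2)^T\gamma,$$
where $R_0=O(\delta)$, and neither $R_0$ nor $\partial_v\tilde f_2$ depends on $\gamma$. The matrix $\partial_v\tilde f_2$ is uniformly injective, so some $\gamma=O(\delta)$ gives $\tilde R=0$. The perturbation is $O(\delta)$ in each $C^k$ norm and keeps the system in $\mathcal V$. Scaling $q$ gives a strict triple. We rename the new system $f$.

*A simple triple.* Let $\Phi(t)$ solve $\dot\Phi=\partial_zf_2(\hat x)\Phi$ with $\Phi(0)=I$, so that $\hat q^T\Phi=\bar q^T$. Let $\mathcal P=\bar q^\perp$, and let $e_1$ be the first coordinate vector of $\Re^{n_u}$. Define
$$b(t)=\Phi(t)^{-1}\,\partial_vf_2(\hat x(t))\,e_1 .$$
Then $b(0)\ne0$, and $b(t)\in\mathcal P$ because $S(\hat x,\hat q)=0$. Choose a linear map $Q:\mathcal P\to\mathcal P$ such that $b(0),Qb(0),\dots,Q^{n_z-2}b(0)$ form a basis of $\mathcal P$.

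Since $\bar q^T\dot{\hat z}(0)=1$, the map $(t,\zeta)\mapsto\hat z(t)+\Phi(t)\zeta$, with $\zeta\in\mathcal P$, is a coordinate system near $\bar z$. Hence there is a smooth compactly supported $G$ that satisfies, near $\bar z$,
$$G\big(\hat z(t)+\Phi(t)\zeta\big)=\Phi(t)Q\zeta .$$
Replace $f_2$ by $f_2+\epsilon G(z)$. This leaves $S$ and $W$ unchanged. Since $G(\hat z)=0$ and $\hat q^T\partial_zG(\hat z)=0$ for small $t$, the strict triple and its arc are unchanged as well.

For $\zeta\in\mathcal P$, the function $\Phi(t)e^{\epsilon Qt}\zeta$ solves the new variational equation for $z$. Its inner product with any solution $q$ of the new (7) is therefore constant. Taking $\zeta=e^{-\epsilon Qt}b(t)$ at time $t$ gives
$$q(0)^Te^{-\epsilon Qt}b(t)=q(t)^T(\partial_vf_2)e_1=0 .$$
Consider the derivatives of $e^{-\epsilon Qt}b(t)$ at $t=0$, of orders $0,\dots,n_z-2$. Their determinant in $\mathcal P$ is a polynomial in $\epsilon$ with leading coefficient
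$$\pm\det\big[b(0),\ Qb(0),\ \dots,\ Q^{n_z-2}b(0)\big]\ne0 .$$
For all small $\epsilon\ne0$ these derivatives span $\mathcal P$. Then $q(0)$ is a multiple of $\bar q$, and the triple is simple. ■

### B. Proof of (F)

We combine the classical chattering construction [12] with a fixed-point argument.

By (8), $f_1(\bar x,\bar u)$ is interior to the convex hull of the points $f_1(\bar x,u^j)$. It is thus a combination of them with strictly positive weights, and the map
$$\alpha\mapsto\Big(\sum_j\alpha_jf_1(\bar x,u^j),\ \sum_j\alpha_j\Big)$$
is surjective. So for $(x,\omega)$ near $(\bar x,f_1(\bar x,\bar u))$ there are continuous positive weights $\alpha_j(x,\omega)$, with sum one, such that $\omega=\sum_j\alpha_jf_1(x,u^j)$. Take $T$ so small that $(\hat x,\dot{\hat v})$ stays in this neighborhood on $[0,2T]$.

For a smooth $\delta v$ with $\delta v(0)=0$ and a number $\delta T$, put $v=\hat v+\delta v$, solve $\dot z=f_2(v,z)$ from $\bar z$, and evaluate $x(T+\delta T)$. We claim that the differential of this map at zero is surjective. Let $(\mu_1,\mu_2)$ annihilate its image, and let $q$ solve the differential equation in (7) with $q(T)=\mu_2$. Then
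$$\mu_1^T\delta v(T)+\int_0^TS(\hat x,q)^T\delta v\,dt=0\qquad\text{for all }\delta v .$$
Hence $S(\hat x,q)\equiv0$ and $\mu_1=0$. By simplicity, $q$ is a multiple of $\hat q$. Varying $\delta T$ gives $q^Tf_2=0$ at $T$, so the multiple is zero by (6). This proves the claim.

We can therefore choose curves $x_\theta$ and times $T_\theta$, with $\theta\in\Re^{n_x}$, whose endpoint map satisfies $\Theta(\theta)=\hat x(T)+\theta+o(\|\theta\|)$. Fix $\delta>0$ so small that, for $\|\theta\|\le\delta$, the weights $\alpha_j(x_\theta,\dot v_\theta)$ are defined and
$$T_\theta\le T+\eta,\qquad\|\Theta(\theta)-\hat x(T)-\theta\|\le\delta/2 .$$
These curves satisfy $\dot x_\theta=\sum_j\alpha_jf(x_\theta,u^j)$.

Divide $[0,T_\theta]$ into $N$ equal periods. In each period apply $u^1,\dots,u^L$ in turn, for the fractions $\alpha_j(x_\theta,\dot v_\theta)$ evaluated at the start of the period. Use this control with the perturbed dynamics and initial state, and call the endpoint $\Theta_N(\theta)$.

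The switching times are continuous in $\theta$, so $\Theta_N$ is continuous. By Gronwall's inequality, the trajectory approaches $x_\theta$ uniformly in $t$ and $\theta$ as $N\to\infty$ and the data approach the nominal data. In particular, it stays in $X$.

For large $N$ and nearby data with target $x_f$, the map $\theta\mapsto\theta+x_f-\Theta_N(\theta)$ therefore sends the ball $\|\theta\|\le\delta$ into itself. Brouwer's theorem gives a $\theta$ with $\Theta_N(\theta)=x_f$. The corresponding control has norm $\rho_1$ and duration at most $T+\eta$. ■
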